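# A Cut Formula for Private and Communication-Limited Collaborative Learning with Smooth Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that train a model over a network must protect their records and respect the capacity of every link. In this paper, we determine how accurate all of their models can be on an arbitrary network, for i.i.d. data and smooth, strongly convex losses with bounded gradients in dimension $p$. Agent $i$ has $m_i$ records and a concentrated differential privacy (DP) budget $\rho_i$, and each link has a hard budget of bits. Let $w(S)$ be the sum of $w_i=\min\{m_i,m_i^2\rho_i/p\}$ over a set $S$ of agents, and let $c(S)$ be the total budget of the links leaving $S$. We show that the normalized minimax squared error of the worst agent is of order
$$\max_{S\ne\emptyset}\ \frac{2^{-\Theta(c(S)/p)}}{1+w(S)} .$$
The hidden factors depend only on the condition number. The formula holds when every link has at least polylogarithmically many bits, every nonzero $w_i$ is at least one, and the same source of error dominates at all agents: either sampling, or privacy with $\rho_i\le1$. The number of rounds is unrestricted. The upper bound comes from a new algorithm, `DP-Phase`, and the lower bound covers all interactive protocols with a data-independent schedule.

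## Introduction

Training data are often held by many devices that can talk only to their neighbors. Three constraints then shape what can be learned. Messages must not expose individual records, links carry a limited number of bits, and slow devices process fewer records than fast ones.

Ding et al. (2021) studied these constraints together. They combined gossip with Gaussian noise, quantization and computation deadlines, and compared two orders of applying noise and quantization. They also pointed out that the theory developed for a server and its workers does not explain what happens on a general network. Their guarantees are upper bounds that involve the spectral gap of a mixing matrix. Such bounds do not say which links matter, how many bits those links need, or what a better method could achieve.

In this paper, we answer these questions for smooth strongly convex losses. A set $S$ of agents has an effective sample size $w(S)$, and it can import at most $c(S)$ bits. Every $p$ imported bits can multiply its accuracy by at most a constant. This gives one obstruction for each set $S$. Our main result is that these are the only obstructions: one algorithm meets all of them at once, on every graph, under the conditions listed in the abstract. Our contributions are as follows.

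- We propose `DP-Phase`, in which agents add random projections of their noisy local models modulo $2\pi$ along random forests. It achieves the cut formula under hard budgets, provided each link has polylogarithmically many bits. It loses a factor that depends only on the condition number, and it uses little more than one gradient evaluation per record.
- We prove a lower bound for arbitrary interaction, with the same exponential dependence on the cut. It matches the upper bound when sampling dominates at all agents, or privacy does with $\rho_i\le1$, and the nonzero effective sample sizes are at least one.
- We deduce the number of bits per link that identical agents need to reach the best private rate. Up to the polylogarithmic minimum, it is $\Theta(p\log n)$ on every connected bounded-degree graph with $n$ agents, and $\Theta(p)$ on the hypercube.

## Related Works

Without limits on communication, Lowy and Razaviyayn (2023) found the optimal rates for private convex learning without a trusted server. Bit limits have mostly been studied with a server or a shared blackboard, both without privacy (Zhang et al. 2013; Braverman et al. 2016) and with it (Chen, Kairouz, and Özgür 2020; Salgia et al. 2025). Private compressed gossip methods give upper bounds on general graphs (Ding et al. 2021; DP-CSGP 2025).

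Cut-set lower bounds for estimation over networks appear in Ayaso, Shah, and Dahleh (2010) and Xu and Raginsky (2017). Closest to our work, Tyurin (2026) characterizes the time complexity of non-private nonconvex optimization under bandwidth limits through minimum cuts and Steiner tree packings, up to logarithmic factors. Kluger, Attia, and Koren (2026) study the complementary question of communication rounds. We know of no earlier result that determines the risk under bit budgets on general networks without logarithmic loss, even when privacy is not required.

Several of our tools have earlier sources. Modular quantization, decoded with the receiver's own estimate, was used by Lu and De Sa (2020), Davies et al. (2021), and Mayekar, Suresh, and Tyagi (2021). Periodic functions of random projections appear in Rahimi and Recht (2007) and Boufounos (2012). Our forest lemma adapts the spanning-tree method of Goemans and Williamson (1994) and the decomposition argument of Carr and Vempala (2002). The private lower bound uses a contamination family in the style of Barber and Duchi (2014), together with group privacy (Bun and Steinke 2016).

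## Problem Setting and Preliminaries

We aim to find the minimizer $x^*$ of the population risk
$$F(x)=\mathbb E_{\theta\sim\mathcal P}\,\ell(x,\theta),\qquad x\in\mathbb R^p, \tag{1}$$
for an unknown distribution $\mathcal P$.

**Assumption 1.** *For every $\theta$, the loss $\ell(\cdot,\theta)$ is $\hat K$-smooth and $\mu$-strongly convex on $\mathbb R^p$. We write $\kappa=\hat K/\mu$.*

**Assumption 2.** *A known closed convex set $\mathcal X$ contains $x^*$, and $\|\nabla\ell(x,\theta)\|\le K$ for all $x\in\mathcal X$ and all $\theta$.*

The agents are the vertices of a simple undirected graph $(V,E)$ with $|V|=n$. Agent $i$ has a dataset $D_i$ of $m_i\ge0$ records, and all records are drawn independently from $\mathcal P$. The numbers $m_i$ are public. We model a straggler by a small $m_i$, counting only the records it can process before its deadline. An agent with $m_i=0$ is a relay that still needs the model.

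Link $e$ carries at most $c_e$ bits in total over the whole run. For $S\subseteq V$, let $c(S)$ be the sum of $c_e$ over links with exactly one endpoint in $S$.

A *protocol* uses a public random seed. The seed fixes a finite schedule of one-bit transmissions, in which link $e$ appears at most $c_e$ times. Each bit may depend arbitrarily on the seed and on the sender's records, private coins and received bits. At the end, each agent $i$ computes a model $\hat x_i$ in the same way. Fixing the schedule prevents silence from carrying information for free.

### Differential Privacy

We use the Rényi divergence $\mathscr D_\alpha$. Two datasets are neighbors if they differ by replacing one record.

**Definition 1** (Bun and Steinke 2016)**.** *A mechanism $\mathcal M$ is $\rho$-zCDP if $\mathscr D_\alpha(\mathcal M(D)\|\mathcal M(D'))\le\alpha\rho$ for all $\alpha>1$ and all neighbors $D,D'$.*

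**Definition 2.** *A protocol is private if, for each $i$ and all fixed datasets of the other agents, the seed, the transmitted bits and all output models are jointly $\rho_i$-zCDP in $D_i$. We allow $\rho_i=\infty$.*

**Lemma 1** (Bun and Steinke 2016)**.** *Adding $\mathcal N(0,\sigma^2I)$ to a function of $\ell_2$-sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP. The parameters add under adaptive composition and are preserved by post-processing. For a $\rho$-zCDP mechanism and datasets differing in $k$ records, the KL divergence between the outputs is at most $k^2\rho$. Finally, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.*

The *effective sample sizes* are
$$w_i=\min\{m_i,\ m_i^2\rho_i/p\},\qquad w(S)=\sum_{i\in S}w_i ,$$
with $w_i=0$ if $m_i=0$. The normalized minimax risk is
$$\mathcal R^*=\frac{\mu^2}{K^2}\ \sup_{\mathcal X,\ell}\ \inf_{\text{private protocols}}\ \sup_{\mathcal P}\ \max_{i\in V}\ \mathbb E\|\hat x_i-x^*\|^2 ,$$
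where the suprema range over instances satisfying Assumptions 1 and 2. The excess risk $F(x)-F(x^*)$ lies between $\mu/2$ and $\hat K/2$ times $\|x-x^*\|^2$.

## Main Methods

### DP-Phase

We rescale so that $\mu=K=1$, and put $\gamma=1/\kappa$. Strong convexity and the gradient bound then give $\operatorname{diam}\mathcal X\le2$. Define
$$\tau=\min\big(\{1\}\cup\{w_i:w_i>0\}\big),\qquad \omega_i=w_i/\tau,\qquad \Lambda=\log_2\big(2+n+\omega(V)\big),$$
where $\omega(S)=\sum_{i\in S}\omega_i$. Every nonzero $\omega_i$ is at least one. We use the following constants, which we have not optimized:
$$L=\lceil6\kappa\rceil,\qquad b_0=\lceil\log_2\kappa\rceil+10,\qquad C=10^8b_0L^4 .$$
Throughout this subsection we assume that $c_e\ge C\Lambda^2$ for every link. The target accuracy is set by
$$\Psi=\min_{S\neq\emptyset}\ (1+\omega(S))\,2^{c(S)/(Cp)} .$$
If $\Psi<4$, every agent outputs a fixed point of $\mathcal X$. Otherwise let $H=\lfloor\log_2\Psi\rfloor-1$. Taking $S=V$ shows that $1\le H\le\Lambda$.

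**Routing.** A labeling $b\in\{0,\dots,H\}^E$ is *admissible* if two conditions hold. The links with positive labels form a forest. For each $g\in\{1,\dots,H\}$, every component $T$ of the graph $(V,\{e:b_e\ge g\})$ satisfies
$$\omega(T)\ge2^{H-g}. \tag{2}$$
The *demand* $\operatorname{dem}(S)$ is the number of $g\in\{1,\dots,H\}$ with $\omega(S)<2^{H-g}$.

**Lemma 2** (Forest packing)**.** *If $B>0$ and $c(S)\ge B\operatorname{dem}(S)$ for every nonempty $S$, there is a distribution $\mathcal Q$ on admissible labelings with $\mathbb E\,b_e\le2c_e/B$ for every link $e$.*

The hypothesis holds with $B=C(p+H)/2$. Indeed, suppose $\operatorname{dem}(S)=g\ge1$. Then $1+\omega(S)<2^{H-g+1}$, and $\Psi\ge2^{H+1}$ forces $c(S)>Cpg$. In particular some link leaves $S$, so $c(S)\ge C\Lambda^2\ge CHg$. Averaging the two bounds gives $c(S)\ge Bg$.

**Phase exchange.** Suppose each agent $u$ with $w_u>0$ holds a vector $y_u$. Rounding a phase in $\mathbb R/2\pi\mathbb Z$ *to $k$ bits* means taking the nearest multiple of $2\pi2^{-k}$. An exchange at stage $g$ and scale $R$ has four steps. All its random choices come from the seed.

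1. Draw $\phi\sim\mathcal N(0,I_p)$ and, independently, $b\sim\mathcal Q$. Keep the links with $b_e\ge g$. The remaining steps run in each resulting tree $T$.
2. Take a closed walk that crosses every link of $T$ once in each direction. Lay it on a circle of length $\omega(T)$. Agent $u$ occupies an interval of length $\omega_u$ at its first visit, and each link crossing occupies a point. Draw a uniformly random arc of length $2^{H-2g}$.
3. A phase starts at $0$ and travels along the arc. When it passes a piece of $u$'s interval forming a fraction $\lambda$ of the arc, agent $u$ adds $\lambda\langle\phi,y_u\rangle/R$ and rounds to $b_0+2H$ bits. Before crossing a link $e$, the phase is rounded to $b_0+2b_e$ bits.
4. The last agent rounds the phase to $b_0$ bits and floods it through $T$.

Algorithm 1 runs $H$ stages of $L$ steps each. Its remaining parameters are
$$J=(200L)^2(p+2LH),\qquad r_s=8^{s/L}r_0,\qquad r_0=\frac{4000L^2}{\sqrt{\tau2^H}} .$$

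**Algorithm 1** `DP-Phase` run by agent $i$

> Set $x_i$ to a fixed point of $\mathcal X$.
>
> **for** $s=LH,LH-1,\dots,1$ **do**
>
> 1. Set $g=\lceil s/L\rceil$, $a=2^{-g}/L$ and $R=4r_s$.
> 2. If $w_i>0$, let $f_i$ be the average loss on the first $k_i=\lceil am_i\rceil$ records. Draw $\zeta_i\sim\mathcal N\big(0,\frac{2}{k_i^2a\rho_i}I_p\big)$ and set $y_i=x_i-\gamma(\nabla f_i(x_i)+\zeta_i)$.
> 3. Take part in $J$ independent exchanges at stage $g$ and scale $R$. Let $\phi_j$ be the direction and $\psi_j$ the phase obtained in exchange $j$.
> 4. Update $x_i\leftarrow\Pi_{\mathcal X}\Big(x_i+\frac RJ\sum_{j=1}^J\phi_j\sin\big(\psi_j-\langle\phi_j,x_i\rangle/R\big)\Big)$.
>
> **end for**
>
> Output $\hat x_i=x_i$.

Here $\Pi_{\mathcal X}$ is the Euclidean projection. All message lengths are determined by the seed. Before training, the seed is redrawn until its schedule fits every link budget.

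**Privacy guarantee.** Noise is added before any rounding, so quantization costs no privacy.

**Theorem 1.** *Under Assumption 2, `DP-Phase` is private.*

**Convergence analysis.** The next theorem allows arbitrary $m_i$ and $\rho_i$, and is stated in the original units.

**Theorem 2** (Upper bound)**.** *Suppose Assumptions 1 and 2 hold and $c_e\ge C\Lambda^2$ for every link, where $C=O(\kappa^4\log2\kappa)$ is defined above. Then `DP-Phase` always respects all link budgets, agent $i$ evaluates at most $m_i+L\Lambda$ gradients, and*
$$\max_i\mathbb E\|\hat x_i-x^*\|^2\le\frac{CK^2}{\mu^2}\ \max_{S\ne\emptyset}\frac{2^{-c(S)/(Cp)}}{\tau+w(S)} .$$

**Remark 1.** *Three features remove the logarithmic losses. One forest packing serves all accuracy levels. Phases can be added by relays that know nothing about the current models, and the $b_0$-bit result is decoded against the receiver's own model. Finally, a link lies on an expensive arc in stage $g$ with probability at most $2^{1-g}$, which is summable over the stages.*

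**Remark 2.** *For identical agents on any connected graph, $C(p\log_2n+\Lambda^2)$ bits per link give error of order $\frac1{nm}+\frac{p}{nm^2\rho}$. For $\epsilon\le1$, a choice $\rho\asymp\epsilon^2/\log(1/\delta)$ gives $(\epsilon,\delta)$-DP. The bound of Ding et al. (2021) is $\widetilde O(\frac1{nm}+\frac p{m^2\epsilon^2})$, with a quantized model sent on every link in each of polynomially many rounds.*

### Lower Bound and the Cut Formula

**Theorem 3** (Lower bound)**.** *For every network, every $\kappa\ge1$ and every nonempty $S\subseteq V$,*
$$\mathcal R^*\ge\frac1{1200}\cdot\frac{4^{-c(S)/p}}{1+\bar w}\qquad\text{with }\ \bar w=\sum_{i\in S}m_i .$$
*If $\rho_i\le1$ for all $i\in S$, the same bound holds with $\bar w=\sum_{i\in S}m_i^2\rho_i/p$.*

For $z>0$, define
$$\mathcal E(z)=\max_{S\ne\emptyset}\frac{2^{-z\,c(S)/p}}{1+w(S)} .$$

**Theorem 4** (Cut formula)**.** *Suppose $c_e\ge C\Lambda^2$ for every link, and one of the following holds:*

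- *(privacy dominates) $\rho_i\le1$ and $m_i\rho_i\le p$ for all $i$;*
- *(sampling dominates) $m_i\rho_i\ge p$ for all $i$ with $m_i>0$.*

*If every nonzero $w_i$ is at least one, then*
$$\frac1{1200}\,\mathcal E(2)\ \le\ \mathcal R^*\ \le\ C\,\mathcal E(1/C).$$
*For smaller weights the lower bound still holds, and $\mathcal R^*\le4C\,\mathcal E(1/(2C))$ whenever $\mathcal E(1/(2C))\le\tau$.*

**Remark 3.** *Under these conditions, `DP-Phase` with budgets $2Cc_e$ is within a factor $1200C$ of the minimax risk under budgets $c_e$. The second case includes non-private learning. Identical agents with $\rho\le1$ always fall into one of the two cases.*

**Remark 4.** *When the two cases are mixed in one network, Theorems 2 and 3 still apply, but they need not match. The private part of Theorem 3 uses group privacy for zCDP, and we do not claim it for $(\epsilon,\delta)$-DP.*

## Network Examples

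Consider $n\ge2$ identical agents with $\rho\le1$ and common effective sample size $w\ge1$, on a connected graph with $c$ bits per link. With unlimited communication, $\mathcal R^*$ is of order $1/(nw)$. Let $|\partial S|$ be the number of links leaving $S$.

**Corollary 1.** *We have $\mathcal R^*\le C/(nw)$ if*
$$c\ \ge\ C\Lambda^2+Cp\max_{\emptyset\ne S\subsetneq V}\frac{\log_2(n/|S|)}{|\partial S|} .$$
*Conversely, $\mathcal R^*\le Q/(nw)$ requires $c\,|\partial S|\ge\frac p2\log_2\frac{n}{2400Q|S|}$ for every nonempty $S$.*

For fixed $\kappa$ and $Q\ge C$, and large $n$ and $k$, this gives the following budgets, up to an additive $O(\Lambda^2)$.

| Network | Bits per link | Limiting set |
|---|---|---|
| Connected, bounded degree | $\Theta(p\log n)$ | one agent |
| Hypercube | $\Theta(p)$ | one agent |
| Complete graph | $\Theta(p\log n/n)$ | one agent |
| Ring of $k$ cliques of size $n/k\ge1+\log_2n$, joined by single links | $\Theta(p\log k)$ | one clique |

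The hypercube row uses the edge-isoperimetric inequality $|\partial S|\ge|S|\log_2(n/|S|)$ (Harper 1964). In the last row, a set that splits a clique has $|\partial S|\ge n/k-1$. A cycle and a bounded-degree expander need the same order of bits, although their spectral gaps differ by a factor of order $n^2$.

## Conclusion

In this paper, we have given a cut formula for the minimax risk of private collaborative learning with smooth strongly convex losses. Under the conditions of Theorem 4, it accounts for arbitrary topologies and for unequal links, sample sizes and privacy budgets, with no logarithmic loss. Our analysis does not bound latency, and its constants are large. The best dependence on $\kappa$, and the exact risk when sampling and privacy dominate at different agents, remain open.

## References

Ayaso, O.; Shah, D.; and Dahleh, M. 2010. Information theoretic bounds for distributed computation over networks of point-to-point channels. *IEEE Trans. Inf. Theory* 56(12).

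Barber, R. F.; and Duchi, J. C. 2014. Privacy and statistical risk: Formalisms and minimax bounds. arXiv:1412.4451.

Boufounos, P. 2012. Universal rate-efficient scalar quantization. *IEEE Trans. Inf. Theory* 58(3).

Braverman, M.; Garg, A.; Ma, T.; Nguyen, H.; and Woodruff, D. 2016. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In *STOC*.

Bun, M.; and Steinke, T. 2016. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In *TCC*.

Carr, R.; and Vempala, S. 2002. Randomized metarounding. *Random Structures & Algorithms* 20(3).

Chen, W.-N.; Kairouz, P.; and Özgür, A. 2020. Breaking the communication-privacy-accuracy trilemma. In *NeurIPS*.

Davies, P.; Gurunathan, V.; Moshrefi, N.; Ashkboos, S.; and Alistarh, D. 2021. New bounds for distributed mean estimation and variance reduction. In *ICLR*.

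Ding, J.; Liang, G.; Bi, J.; and Pan, M. 2021. Differentially private and communication efficient collaborative learning. In *AAAI*.

DP-CSGP. 2025. DP-CSGP: Differentially private stochastic gradient push with compressed communication. arXiv:2512.13583.

Goemans, M.; and Williamson, D. 1994. Approximating minimum-cost graph problems with spanning tree edges. *Operations Research Letters* 16(4).

Harper, L. H. 1964. Optimal assignments of numbers to vertices. *J. SIAM* 12(1).

Kluger, N.; Attia, A.; and Koren, T. 2026. Near-optimal decentralized stochastic convex optimization over networks. arXiv:2606.04757.

Ledoux, M.; and Talagrand, M. 1991. *Probability in Banach Spaces*. Springer.

Lowy, A.; and Razaviyayn, M. 2023. Private federated learning without a trusted server: Optimal algorithms for convex losses. In *ICLR*.

Lu, Y.; and De Sa, C. 2020. Moniqua: Modulo quantized communication in decentralized SGD. In *ICML*.

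Mayekar, P.; Suresh, A. T.; and Tyagi, H. 2021. Wyner-Ziv estimators: Efficient distributed mean estimation with side-information. In *AISTATS*.

Rahimi, A.; and Recht, B. 2007. Random features for large-scale kernel machines. In *NeurIPS*.

Salgia, S.; Pavlovic, N.; Chi, Y.; and Zhao, Q. 2025. Characterizing the accuracy-communication-privacy trade-off in distributed stochastic convex optimization. arXiv:2501.03222.

Tyurin, A. 2026. Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735.

Xu, A.; and Raginsky, M. 2017. Information-theoretic lower bounds on Bayes risk in decentralized estimation. *IEEE Trans. Inf. Theory* 63(3).

Zhang, Y.; Duchi, J.; Jordan, M.; and Wainwright, M. 2013. Information-theoretic lower bounds for distributed statistical estimation with communication constraints. In *NeurIPS*.

## Appendix

### Proof of Lemma 2

Fix link lengths $z_e\ge0$. We construct an admissible labeling with
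$$\sum_ez_eb_e\le\frac2B\sum_ez_ec_e. \tag{3}$$
Run Kruskal's algorithm, starting from singleton clusters and processing links in increasing order of length. When $e$ merges clusters $A$ and $A'$, set $b_e=\max\{\operatorname{dem}(A),\operatorname{dem}(A')\}$. All other links get label $0$. The positive labels form a forest.

*Admissibility.* Fix $g$. Call a set light if its weight is below $2^{H-g}$, equivalently if its demand is at least $g$, and heavy otherwise. Consider only links of label at least $g$. We claim that every light cluster is connected, and that every component of a heavy cluster is heavy.

This holds for singletons. If two light clusters merge, the new link has label at least $g$, so their union is connected. If a light cluster merges with a heavy one, it is attached to a heavy component. If two heavy clusters merge, their components stay heavy. This proves the claim. Each final cluster has $c(S)=0$, hence demand zero, so it is heavy. This gives (2).

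*Cost.* Demand does not increase when a set grows, so each merge satisfies
$$b_e\le\operatorname{dem}(A)+\operatorname{dem}(A')-\operatorname{dem}(A\cup A').$$
Let $\mathcal C_t$ be the clusters after all links of length at most $t$ have been processed. Telescoping over the later merges gives
$$\sum_{e:z_e>t}b_e\le\sum_{A\in\mathcal C_t}\operatorname{dem}(A)\le\frac1B\sum_{A\in\mathcal C_t}c(A)\le\frac2B\sum_{e:z_e>t}c_e .$$
The last step holds because every link between two clusters of $\mathcal C_t$ has length greater than $t$. Integrating over $t\ge0$ gives (3).

Suppose the convex hull of the admissible labelings missed the set $\{b:b_e\le2c_e/B\ \forall e\}$. A strictly separating hyperplane would have a nonnegative normal $z$, contradicting (3). Hence $\mathcal Q$ exists. ∎

### Proof of Theorem 1

Fix the seed and the other agents' datasets. Agent $i$ uses its records only through the noisy gradients in line 2, evaluated at points of $\mathcal X$. Each gradient has sensitivity at most $2/k_i$, so its release is $a\rho_i$-zCDP by Lemma 1. The values of $a$ over all steps sum to $\sum_{g=1}^H2^{-g}\le1$.

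Everything else is computed from earlier releases, the other agents' data and independent noise. Composition and post-processing give $\rho_i$-zCDP for each fixed seed. The seed is independent of the data, so the same guarantee holds jointly with it. ∎

### Proof of Theorem 2

The claimed bound, in normalized units, is $C/(\tau\Psi)$. If $\Psi<4$, it follows from $\operatorname{diam}\mathcal X\le2$. Assume $\Psi\ge4$. The number of gradient evaluations is at most $\sum_s\lceil am_i\rceil\le m_i+LH$.

We first analyze the algorithm without redrawing the seed, so that all exchanges use independent random choices.

**Step 1: link budgets.** By (2), each crossing lies on the arc with probability $2^{H-2g}/\omega(T)\le2^{-g}$. Given $b$, one exchange at stage $g$ therefore sends over $e$ an expected number of bits at most
$$\mathbf 1\{b_e\ge g\}\big(b_0+2\cdot2^{-g}(b_0+2b_e)\big).$$
The sum over $g$ is at most $(3b_0+4)b_e\le4b_0b_e$. Each stage has $LJ$ exchanges, and $J\le8\cdot10^4L^3(p+H)$. By Lemma 2, the expected total load is at most
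$$4b_0LJ\cdot\frac{2c_e}{B}\le\frac{c_e}2 .$$
This load is a sum of independent nonnegative terms, each at most $M=3b_0+4H$. The Chernoff bound and $c_e\ge C\Lambda^2$ give
$$\Pr[\text{load on }e>c_e]\le e^{-c_e/(6M)}\le n^{-2}.$$
Thus all budgets hold with probability at least $1/2$. Redrawing the seed conditions on this event, which at most doubles each expected squared error.

**Step 2: rounding.** Fix an agent $v$ and an exchange at stage $g$. In the tree $T$ containing $v$, let $\lambda_u$ be the fraction of the arc that lies in $u$'s interval. Then
$$\sum_u\lambda_u=1,\qquad0\le\lambda_u\le\omega_u2^{2g-H}. \tag{4}$$
Write $\bar y_\lambda=\sum_u\lambda_uy_u$. Agent $v$ obtains the phase $\langle\phi,\bar y_\lambda\rangle/R+\mathrm{err}$ modulo $2\pi$. Rounding to $k$ bits causes an error of at most $\pi2^{-k}$, and there are three sources of error.

- The arc meets at most $2^{H-2g}+2\le4^H$ pieces of intervals, since nonempty intervals have length at least one. The additions contribute at most $\pi2^{-b_0}$ in total.
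- Crossing a link of label $H$ causes no error, because the grids are nested. Let $g\le k<H$. Deleting the links of label at most $k$ from $T$ leaves pieces of weight at least $2^{H-k-1}$, so fewer than $\omega(T)2^{k+1-H}$ links have label $k$. The expected number of their crossings on the arc is at most $2^{k+2-2g}\le2^k$. The expected contribution of all crossings is at most $\sum_{k\ge1}2^k\pi2^{-b_0-2k}=\pi2^{-b_0}$.
- The final rounding contributes at most $\pi2^{-b_0}$.

Hence $|\mathrm{err}|\le\bar e$, where $\bar e$ depends only on the labeling and the arc, and
$$\mathbb E\,\bar e\le3\pi2^{-b_0}\le\gamma/64. \tag{5}$$

**Step 3: two moment bounds.** Fix a step $s$, and write $r=r_s$ and $t=\gamma r/16$. For a scalar random variable, write $|Z|_q=(\mathbb E|Z|^q)^{1/q}$. If $Z\ge0$, then $(Z-t)_+^2\le Z^{2s}/t^{2s-2}$. Consequently
$$|Z|_{2s}\le t/8\quad\Longrightarrow\quad|(Z-t)_+|_2\le t\,8^{-s}. \tag{6}$$

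We use three standard inequalities (see Ledoux and Talagrand 1991), for $q\ge2$ and independent uniform signs $\varepsilon_j$.

- *Symmetrization.* For independent vectors $Z_j$, the $L^q$ norm of $\|\sum_j(Z_j-\mathbb EZ_j)\|$ is at most twice that of $\|\sum_j\varepsilon_jZ_j\|$.
- *Contraction.* For fixed vectors $z_j$, multiplying them by scalars in $[-1,1]$ does not increase the $L^q$ norm of $\|\sum_j\varepsilon_jz_j\|$.
- *Khintchine.* The latter norm is at most $\sqrt q\,(\sum_j\|z_j\|^2)^{1/2}$.

We also use $\mathbb E\|\phi\|^{2s}=p(p+2)\cdots(p+2s-2)$ for a standard Gaussian vector $\phi$.

*Gradient noise.* For fixed $\lambda$ satisfying (4), define
$$\nu_\lambda=\Big\|\sum_u\lambda_u\big(\nabla f_u(x^*)+\zeta_u\big)\Big\|,\qquad\sigma^2=\frac{2^{2g-H}}{a^3\tau}=\frac{L^3\,32^g}{\tau2^H}.$$
By (4), $\sum_u\lambda_u^2/w_u\le2^{2g-H}/\tau$. The gradients at $x^*$ of different records are independent, have mean zero and have norm at most one. Since $k_u\ge am_u$, we have
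$$\sum_u\frac{\lambda_u^2}{k_u}\le\sigma^2,\qquad\mathbb E\Big\|\sum_u\lambda_u\zeta_u\Big\|^2\le2\sigma^2 .$$
Symmetrization, Khintchine's inequality and the Gaussian moment formula give
$$|\nu_\lambda|_{2s}\le(2\sqrt2+2)\sqrt s\,\sigma\le5\sqrt s\,\sigma .$$
Now $s\le Lg$, $r\ge8^{g-1}r_0$ and $g2^{-g}\le1/2$. By the choice of $r_0$, the last bound is at most $r/128$. Therefore (6) gives
$$|(\gamma\nu_\lambda-t)_+|_2\le t\,8^{-s}. \tag{7}$$

*Projection noise.* Let $\mathcal G$ contain the data, all randomness of earlier steps, and the current $\zeta_u$. Given $\mathcal G$, the vectors
$$Z_j=R\phi_j\sin\big(\psi_j-\langle\phi_j,x_v\rangle/R\big),\qquad j=1,\dots,J,$$
are i.i.d. Put $N_v=\|J^{-1}\sum_jZ_j-\mathbb E[Z_1\mid\mathcal G]\|$. Symmetrize, and then remove the sines by contraction. Since $\sum_j\varepsilon_j\phi_j\sim\mathcal N(0,JI_p)$, we obtain
$$|N_v|_{2s}\le2R\sqrt{\frac{p+2s}J}\le\frac{r}{25L}\le\frac t8 .$$
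Therefore
$$|(N_v-t)_+|_2\le t\,8^{-s}. \tag{8}$$

**Step 4: one update.** For a fixed vector $h$, differentiating the Gaussian characteristic function gives
$$\mathbb E\big[R\phi\sin(\langle\phi,h\rangle/R)\big]=e^{-\|h\|^2/(2R^2)}\,h .$$
Set $h_\lambda=\bar y_\lambda-x_v$ and $\vartheta_\lambda=e^{-\|h_\lambda\|^2/(2R^2)}$. The sine is 1-Lipschitz, $\bar e$ is independent of $\phi$, and $\mathbb E|\langle\phi,z\rangle|\le1$ for unit vectors $z$. Thus (5) implies
$$\big\|\mathbb E[Z_1\mid\mathcal G]-\mathbb E_\lambda[\vartheta_\lambda h_\lambda]\big\|\le R\gamma/64=t. \tag{9}$$
Here $\mathbb E_\lambda$ averages over the labeling and the arc, which are independent of $\mathcal G$.

Let $d_u=(\|x_u-x^*\|-r)_+$ be the excess error of agent $u$ before the step, and put
$$X_\lambda=d_v+\sum_u\lambda_ud_u+(\gamma\nu_\lambda-t)_+ .$$
For every dataset, Assumption 1 makes the map $x\mapsto x-\gamma\nabla f_u(x)$ Lipschitz with constant $1-\gamma$. Comparing its values at $x_u$ and $x^*$ gives
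$$\|\bar y_\lambda-x^*\|\le(1-\gamma)\sum_u\lambda_u\|x_u-x^*\|+\gamma\nu_\lambda\le r+X_\lambda-\tfrac{15}{16}\gamma r .$$
Also $\|x_v-x^*\|\le r+X_\lambda$. The point $x_v+\vartheta_\lambda h_\lambda$ is a convex combination of $x_v$ and $\bar y_\lambda$, so
$$\|x_v+\vartheta_\lambda h_\lambda-x^*\|\le r+X_\lambda-\tfrac{15}{16}\vartheta_\lambda\gamma r .$$
If $X_\lambda\le r$, then $\|h_\lambda\|\le4r=R$, so $\vartheta_\lambda\ge e^{-1/2}$ and $\frac{15}{16}\vartheta_\lambda\ge\frac12$. If $X_\lambda>r$, then $\gamma r/2\le X_\lambda/2$. In both cases,
$$\|x_v+\vartheta_\lambda h_\lambda-x^*\|\le(1-\gamma/2)\,r+\tfrac32X_\lambda. \tag{10}$$

Projection onto $\mathcal X$ does not increase the distance to $x^*$. Combining (9), (10) and $N_v\le t+(N_v-t)_+$, the updated model $x_v^+$ satisfies
$$\|x_v^+-x^*\|\le(1-3\gamma/8)\,r+\tfrac32\,\mathbb E_\lambda X_\lambda+(N_v-t)_+. \tag{11}$$
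Since $L\ge6\kappa$, we have $(1-3\gamma/8)\,r_s\le8^{-1/L}r_s=r_{s-1}$.

**Step 5: all updates.** Let $\Delta_s$ be the maximum over $v$ of $|(\|x_v-x^*\|-r_s)_+|_2$ when $s$ steps remain. Since $r_{LH}\ge2$, we have $\Delta_{LH}=0$. By (7), (8), (11) and Minkowski's inequality,
$$\Delta_{s-1}\le3\Delta_s+\tfrac52\cdot\frac{\gamma r_s}{16}\,8^{-s}.$$
Because $r_s\le2^{s/2}r_0$, unrolling this recursion gives
$$\Delta_0\le\frac{5r_0}{96}\sum_{s\ge1}\Big(\frac{3\sqrt2}8\Big)^s\le r_0 .$$
Thus every agent has expected squared error at most $4r_0^2$. After the conditioning in Step 1, and using $2^H>\Psi/4$, the error is at most
$$8r_0^2\le\frac{32\cdot4000^2L^4}{\tau\Psi}\le\frac C{\tau\Psi}.\qquad∎$$

### Proof of Theorem 3

By rescaling, take $\mu=1$ and $K=2$. Let both $\mathcal X$ and the record space be the unit ball, and let $\ell(x,\theta)=\frac12\|x-\theta\|^2$. Draw $\xi$ uniformly from $[-p^{-1/2},p^{-1/2}]^p$, and set $\eta=(2+9\bar w)^{-1/2}$. We use one family of distributions for each claim.

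- For the first claim, $\mathcal P_\xi$ is the product distribution on $\{\pm p^{-1/2}\}^p$ with mean $\eta\xi$.
- For the second, $\mathcal P_\xi$ gives the record $\xi$ with probability $\eta$, and the record $0$ otherwise.

In both cases $x^*=\eta\xi$. Fix a private protocol. We may assume its outputs take finitely many values. Indeed, projecting them onto $\mathcal X$ and rounding to a fine net preserves privacy and increases the risk arbitrarily little.

**Step 1: splitting the information.** Let $Y$ consist of the seed, the bits on all links with an endpoint in $S$, and the outputs of the agents in $S$. Given the seed and $\xi$, its law factors as
$$P^\xi(y)=O^\xi(y)\prod_{i\in S}A_i^\xi(y).$$
Here $A_i^\xi(y)$ is the probability that agent $i$ produces the bits and output recorded in $y$, when it receives the bits recorded in $y$. This probability is over its data and private coins. The factor $O^\xi(y)\le1$ is the corresponding probability for the agents outside $S$ to send the recorded bits into $S$.

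Let $k\le c(S)$ be the number of bits scheduled to enter $S$. The function
$$P^\circ(y)=2^{-k}\prod_{i\in S}A_i^0(y)$$
is a probability distribution. It describes the run in which $S$ has data from $\mathcal P_0$ and receives uniformly random bits. Since $P^\circ$ does not depend on $\xi$,
$$I(\xi;Y)\le\mathbb E\ln\frac{P^\xi(Y)}{P^\circ(Y)}\le c(S)\ln2+\sum_{i\in S}\mathbb E\ln\frac{A_i^\xi(Y)}{A_i^0(Y)}. \tag{12}$$
For fixed $\xi$, the $i$-th summand is a KL divergence, which we call $\mathrm{KL}_i$. It compares the true law of $Y$ with its law when only agent $i$'s data are drawn from $\mathcal P_0$ instead.

**Step 2: bounding each summand.** In the first family, each coordinate of each record contributes at most $\eta^2$ to the divergence between $\mathcal P_\xi^{m_i}$ and $\mathcal P_0^{m_i}$. Data processing gives $\mathrm{KL}_i\le m_ip\eta^2$.

In the second family, write $m=m_i\ge1$ and $\rho=\rho_i\le1$. By convexity of KL divergence, it suffices to give a bound for fixed datasets of the other agents. Let $M_j$ be the law of $Y$ when a uniformly random set of $j$ records of agent $i$ equals $\xi$ and the rest equal $0$. Let $\pi_j$ be the $\mathrm{Binomial}(m,\eta)$ probabilities. We must bound $\mathrm{KL}(\sum_j\pi_jM_j\,\|\,M_0)$.

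Group the terms $j=0,1$ into $M'=(1-q)M_0+qM_1$, where $q=\pi_1/(\pi_0+\pi_1)\le m\eta$. Privacy at Rényi order two gives
$$\mathrm{KL}(M'\|M_0)\le\chi^2(M'\|M_0)=q^2\chi^2(M_1\|M_0)\le q^2(e^{2\rho}-1)\le7m^2\eta^2\rho .$$
For $j\ge2$, Lemma 1 gives $\mathrm{KL}(M_j\|M_0)\le j^2\rho$. Moreover,
$$\sum_{j\ge2}\pi_jj^2\le2\sum_j\pi_jj(j-1)\le2m^2\eta^2 .$$
By convexity, $\mathrm{KL}_i\le9m_i^2\rho_i\eta^2$.

In both families, $\sum_{i\in S}\mathrm{KL}_i\le9\eta^2p\bar w\le p$. Hence (12) gives $I(\xi;Y)\le c(S)\ln2+p$.

**Step 3: from information to error.** Take any $v\in S$, and let $\delta^2=\mathbb E\|\hat x_v/\eta-\xi\|^2$. The differential entropy of $\xi$ is $p\ln(2/\sqrt p)$. The output $\hat x_v$ is a function of $Y$, and Gaussians maximize entropy for a given second moment. Therefore
$$p\ln\frac2{\sqrt p}-I(\xi;Y)\le\frac p2\ln\frac{2\pi e\,\delta^2}p ,$$
which gives $\delta^2\ge\frac2{\pi e^3}\,4^{-c(S)/p}$. Multiplying by $\eta^2\ge1/(9(1+\bar w))$ and by $\mu^2/K^2=1/4$ proves the theorem, since $18\pi e^3<1200$. ∎

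### Proof of Theorem 4 and Corollary 1

In either case of Theorem 4, the sum $w(S)$ equals one of the two values of $\bar w$ in Theorem 3, for every $S$. This gives the lower bound. When $\tau=1$, the upper bound follows from Theorems 1 and 2.

For the last claim, put $\Phi=1/\mathcal E(1/(2C))$ and suppose $\Phi\ge1/\tau$. If $w(S)\ge1$, then
$$(\tau+w(S))\,2^{c(S)/(Cp)}\ge\Phi/2 .$$
If $w(S)<1$, then $2^{c(S)/(2Cp)}\ge\Phi/2$, so
$$(\tau+w(S))\,2^{c(S)/(Cp)}\ge\tau\Phi^2/4\ge\Phi/4 .$$
Theorem 2 now gives $\mathcal R^*\le4C/\Phi$.

Under the budget condition of Corollary 1, every nonempty $S$ satisfies $(1+|S|w)\,2^{c(S)/(Cp)}\ge nw$, and Theorem 2 applies. The converse follows from Theorem 3 and $1+|S|w\le2|S|w$. ∎
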